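\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[utf8]{inputenc}

\newcommand{\E}{\mathbb{E}}
\newcommand{\CL}{\mathcal{L}}
\newcommand{\e}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\title{Small singular values of deformed random band matrices;\\ an integral test and more}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much mass a limiting spectral distribution of
$\frac{1}{2b_n+1}(R+\sigma X)(R+\sigma X)^*$ can put near the origin. Here $X$ is an
$n\times n$ band matrix of bandwidth $1\ll b_n\ll n$ with iid standardized entries, $R$ is a
non-random band matrix of the same bandwidth, and the ESD of $\frac{1}{2b_n+1}RR^*$ tends to a
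compactly supported law $H$. If $H$ is a point mass or is carried by $[\sigma^2,\infty)$, the mass
of $[0,\e]$ is at most $3\sqrt\e/\sigma$. For every other $H$, this mass can be made to dominate a
non-decreasing function $\phi$ near zero if and only if $\int_0\phi(\e)\,d\e/\e<\infty$. If $H$
may also vary, the supremum of the mass tends to $1/3$ as $\e\to0$. We treat unequal bandwidths as
well, and we show that the logarithmic integral of the limit lies between the two sides of a
Jensen inequality for $H$.
\end{abstract}

\section{Introduction}

Random band matrices (RBM) describe disordered systems with interactions of long but finite range,
and they are a standard model of quasi one-dimensional wires \cite{FM}. Their singular values are
the energies of a wire with chiral symmetry. Dyson \cite{Dyson} discovered that in a strictly
one-dimensional chain such energies can pile up at zero, with mass of order $|\log\e|^{-2}$ in
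$[0,\e]$. Small singular values also matter in numerical linear algebra, where noise is used to
regularize an ill-conditioned matrix. Sankar, Spielman and Teng \cite{SST} observed that noise
which respects the zero pattern of a non-symmetric matrix may fail to do so.

This paper is about the model $Y=(R+\sigma X)/\sqrt{2b_n+1}$ of Jana and Soshnikov \cite{JS}, in
which $X$ is an RBM of growing bandwidth $b_n=o(n)$ and $R$ is a non-random matrix in the same
band. Let $H$ be the limiting empirical spectral distribution (ESD) of $RR^*/(2b_n+1)$, assumed to
be compactly supported, and let $\mu$ be a limiting ESD of $YY^*$. Our question is the following.
\begin{quote}
\emph{How large can $\mu([0,\e])$ be made by the choice of $R$? In other words, how many singular
values can a band matrix keep small, when every entry of its band receives noise?}
\end{quote}

For full matrices the answer is classical. By Dozier and Silverstein \cite{DS}, the Stieltjes
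transform of $\mu$ then solves
\begin{equation}\label{eq:DS}
m(z)=\int\frac{dH(t)}{\frac{t}{1+\sigma^2m(z)}-(1+\sigma^2m(z))z}.
\end{equation}
At $z=-\e$ this gives $\sigma^2\e\,m^2\le1$, so that
\begin{equation}\label{eq:full}
\mu([0,\e])\le2\e\,m(-\e)\le2\sqrt\e/\sigma
\end{equation}
for every $H$; compare Biane \cite{Biane}. Estimates of this kind are needed in Girko's method,
where $R$ is a multiple of the identity and one integrates $\log\lambda$ against the ESD. For such
$R$, Han \cite{Han} recently proved convergence of the logarithmic determinant of an RBM, and the
circular law, for any $b_n\to\infty$ and entries with a bounded density and a third moment. For
general deformations and bandwidth proportional to $n$, Cook \cite{Cook} estimated the least
singular value.

We find that band matrices behave very differently from \eqref{eq:full}. A square root bound holds
for all $R$ only if $H$ is a point mass or $H([0,\sigma^2))=0$. For any other $H$, integrability
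of the logarithm is the only restriction on how slowly $\mu([0,\e])$ can decay. If $H$ is not
fixed, one third of the singular values can be made arbitrarily small, and no larger fraction can.
In particular, equation \eqref{eq:DS} does not hold for band matrices in the full generality
stated in \cite{JS}; see Remark \ref{rem:JS}.

Singular behaviour at the origin is known in several other models. Kr\"uger and Renfrew \cite{KR}
found the power laws produced by centered variance profiles with finitely many blocks, and
triangular matrices have a logarithmic singularity \cite{DH}. There the singularity comes from the
variance profile, whereas our noise alone obeys the Marchenko-Pastur law. Exponentially small
singular values of bidiagonal matrices with varying weights were analysed by Basak, Paquette and
Zeitouni \cite{BPZ}. The use of a determinant to limit the mass near zero is familiar from the work
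of L\"uck \cite{Luck} on group rings, where Grabowski \cite{Grab} showed it to be nearly optimal.
Mai and Speicher \cite{MS} computed the Fuglede-Kadison determinant of centered matrix-valued
semicircular elements for the same purpose, and Kargin \cite{Kargin} studies shifted ones. We need
bounds which involve only the singular values of the deformation. We are not aware of earlier
versions of these bounds, of the integral test, or of the constant $1/3$.

The model and the three theorems are stated in Section \ref{sec:main}, and the theorems are proved
in Sections \ref{sec:log}, \ref{sec:test} and \ref{sec:third}. Section \ref{sec:nonper} removes
periodicity. Section \ref{sec:two} contains the two determinant inequalities used in the proofs,
and the remaining tools are collected in Section \ref{sec:app}.

\section{Main Results}\label{sec:main}

\begin{dfn}[Periodic band matrix]
Regard $\{1,\dots,n\}$ as a circle. A matrix is a periodic band matrix of bandwidth $k$ if its
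$(i,j)$ entry vanishes whenever the distance between $i$ and $j$ exceeds $k$. It is a
\emph{weighted shift} by $k$ if its $(i,i+k)$ entries are numbers $d_i\ge0$ and all other entries
vanish. The singular values of a weighted shift are the $d_i$.
\end{dfn}

Let $X=(x_{ij})$ be an $n\times n$ periodic band matrix of bandwidth $b_n$, let $R=R_n$ be
non-random, and put
\[
c_n=2b_n+1,\qquad Y=\frac1{\sqrt{c_n}}(R+\sigma X),\qquad\sigma>0\text{ fixed}.
\]
We write $\mu_M$ for the ESD of $M$. Our assumptions are:
\begin{enumerate}
\item[(a)] $\mu_{RR^*/c_n}$ converges weakly to a probability measure $H$;
\item[(b)] $H$ has compact support;
\item[(c)] the entries in the band of $X$ are independent copies of a fixed complex random variable
of mean $0$ and variance $1$;
\item[(d)] $b_n\to\infty$ and $b_n=o(n)$;
\item[(e)] $R$ is a periodic band matrix of bandwidth $k_n=o(n)$, and $k_n/b_n\to\kappa\in[0,\infty]$.
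\end{enumerate}
The model of \cite{JS} has $k_n=b_n$, so $\kappa=1$.

\begin{dfn}[Limit law]
A limit law of $Y$ is a weak subsequential limit of $\E\mu_{YY^*}$.
\end{dfn}

We shall see that limit laws exist, have compact support and do not depend on the distribution of
the entries. Along the subsequence, $\mu_{YY^*}$ converges almost surely.

\begin{thm}\label{thm:test}
Fix $H,\sigma,b_n,k_n$, and assume (a)--(e).
\begin{enumerate}
\item[(i)] Suppose that $\kappa=0$, or $H$ is a point mass, or $H([0,\sigma^2))=0$. Then for every
$R$ and every limit law $\mu$,
\[
\mu([0,\e])\le3\sqrt\e/\sigma\qquad\text{for all }\e>0.
\]
\item[(ii)] Suppose that none of these three conditions holds, and let $\phi:(0,1)\to[0,1]$ be
non-decreasing. There exist $R$ and a limit law $\mu$ with
\begin{equation}\label{eq:dom}
\mu([0,\e])\ge\phi(\e)\qquad\text{for all sufficiently small }\e
\end{equation}
if and only if
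\[
\int_0^1\phi(\e)\,\frac{d\e}{\e}<\infty .
\]
In that case $R$ can be taken to be a weighted shift for which all limit laws satisfy \eqref{eq:dom}.
\end{enumerate}
\end{thm}

For example, in case (ii) the function $|\log\e|^{-1}(\log|\log\e|)^{-2}$ can be dominated, which
is a much stronger singularity than Dyson's. The function $|\log\e|^{-1}(\log|\log\e|)^{-1}$
cannot.

The next theorem explains the conditions on $H$. For $t,\eta\ge0$ define
\[
U_\eta(t)=U_{\eta,\sigma}(t)=\max_{\theta\ge0}
\left\{\log\big(t+(\eta+\sigma\theta)^2\big)-\theta^2\right\},
\qquad t_H=\exp\int\log t\,dH(t)\in[0,\infty).
\]
We have $U_0(t)=\log\sigma^2+t/\sigma^2-1$ for $t\le\sigma^2$, and $U_0(t)=\log t$ for
$t\ge\sigma^2$. Thus $\frac12U_0(|z|^2)$ is the logarithmic potential of the circular law of
radius $\sigma$.

\begin{thm}\label{thm:log}
Assume (a)--(d); the matrix $R$ need not be a band matrix. Every limit law satisfies
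\begin{equation}\label{eq:sandwich}
U_\eta(t_H)\le\int\log(\lambda+\eta^2)\,d\mu(\lambda)\le\int U_\eta(t)\,dH(t)
\qquad\text{for all }\eta\ge0 .
\end{equation}
Moreover, for fixed $H,\sigma,b_n$ and every $\eta>0$,
\begin{equation}\label{eq:sup}
\sup_{R,\,\mu}\int\log\Big(1+\frac{\eta^2}{\lambda}\Big)d\mu(\lambda)=\int U_\eta\,dH-U_0(t_H).
\end{equation}
The supremum does not change if $R$ is restricted to weighted shifts of bandwidth $O(b_n)$.
\end{thm}

As $\eta\to0$, the right side of \eqref{eq:sup} tends to the gap in Jensen's inequality for the
convex function $s\mapsto U_0(e^s)$. The gap vanishes exactly when $H$ is a point mass or
$H([0,\sigma^2))=0$.

Finally we let $H$ vary.

\begin{thm}\label{thm:third}
Fix $\sigma,b_n,k_n$. Take the supremum over all $H$ and $R$ satisfying (a)--(e), and over all
their limit laws. Then
\[
\lim_{\e\to0}\ \sup_{H,\,R,\,\mu}\ \mu([0,\e])=\frac{\kappa}{2\kappa+1},
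\]
where the right side means $1/2$ if $\kappa=\infty$. For equal bandwidths the limit is $1/3$.
\end{thm}

In all three theorems $n\to\infty$ is taken first. We make no claim about the least singular value
at finite $n$.

\begin{rem}\label{rem:JS}
Theorems 2.3 and 2.4 of \cite{JS} state \eqref{eq:DS} for every band matrix $R$ satisfying (a) and
(b). By \eqref{eq:full}, our examples contradict this, for instance with Gaussian entries and
$b_n=\lfloor n^{3/4}\rfloor$. The proof of Proposition 7.1 in \cite{JS} uses that all diagonal
entries of a resolvent have the same expectation, which fails for inhomogeneous $R$. The
Marchenko-Pastur law and the case of scalar $R$ are not affected. Indeed, if $H$ is a point mass,
the two bounds in \eqref{eq:sandwich} agree, and differentiation in $\eta$ gives \eqref{eq:DS}.
\end{rem}

The examples for Theorems \ref{thm:test} and \ref{thm:log} use conjugation by a positive diagonal
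matrix, the imaginary gauge transformation of Hatano and Nelson \cite{HN}. Conjugation preserves
the determinant. If it lowers the logarithmic integral of the bulk of the spectrum, the original
matrix must have had small singular values which account for the difference.

\section{Proof of Theorem \ref{thm:log}}\label{sec:log}

We begin with notation common to all the proofs. By scaling we take $\sigma=1$. We write $b=b_n$,
$A=R/\sqrt{c_n}$ and $W=X/\sqrt{c_n}$. For a compactly supported probability measure $\nu$ on
$[0,\infty)$, put
\[
\CL_\eta(\nu)=\int\log(\lambda+\eta^2)\,d\nu(\lambda),\qquad
Q_\nu(r)=\min\{\lambda:\nu([0,\lambda])\ge r\}\quad(0<r\le1).
\]

Every random matrix below is $N\times N$ with $N\asymp n$, and has the form
$A+(\sqrt{S_{ij}}\,x_{ij})$ for some non-random $A$ and some variance profile $S$. For $Y$ itself,
$S_{ij}=1/c_n$ in the band. Lemma \ref{lem:equiv} attaches to $(A,S)$ a measure $\nu_{A,S}$ whose
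limit points are the limit laws of the matrix. These do not depend on the distribution of the
$x_{ij}$, so we may take the $x_{ij}$ to be random signs. We pass to further subsequences without
comment. If all row and column sums of $S$ equal $s$, then Propositions \ref{prop:lower} and
\ref{prop:upper} and scaling give, for $\eta>0$,
\begin{equation}\label{eq:finite}
U_{\eta,\sqrt s}\big(|\det A|^{2/N}\big)\le\CL_\eta(\nu_{A,S})
\le\frac1N\sum_{i=1}^NU_{\eta,\sqrt s}\big(\lambda_i(AA^*)\big).
\end{equation}

The function $U_{\eta,\sigma}(t)$ is jointly continuous and non-decreasing in $t$. It also satisfies
\begin{equation}\label{eq:lip}
0\le U_{\eta,\sigma}(t)-U_{0,\sigma}(t)\le2\eta/\sigma .
\end{equation}
To see this for $\sigma=1$, note that a maximizer $\theta$ for $U_\eta(t)$ is at most $1$. For
$\eta'<\eta$, the choice $\theta+\eta-\eta'$ in $U_{\eta'}(t)$ shows that
$U_\eta-U_{\eta'}\le2(\eta-\eta')+(\eta-\eta')^2$. Now sum over finer and finer partitions of
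$[0,\eta]$.

Suppose that $A$ is a weighted shift by $k$, and let $\Lambda$ be an interval of more than
$2\max(k,b)$ sites. The \emph{fold} of $Y$ on $\Lambda$ is the square matrix obtained by keeping
the rows in $\Lambda$ and reading the column indices of their band entries modulo $|\Lambda|$. Its
variance profile is doubly stochastic. Its non-random part is a weighted shift with weights $d_i$,
$i\in\Lambda$. Replacing a principal submatrix on consecutive intervals by the direct sum of the
folds changes at most $2\max(k,b)$ rows per interval.

\subsection{Proof of the inequalities}

Let $\tilde A$ have the same singular vectors as $A$, with the $i$th smallest singular value
replaced by $Q_H(i/n)^{1/2}$. By (a), $A-\tilde A$ is the sum of a matrix of rank $o(n)$ and a
matrix of norm $o(1)$. Hence the limit laws of $Y$ are the limit points of $\nu_{\tilde A,S}$.
These measures have uniformly bounded supports, so limit laws exist and are compactly supported.

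Since $Q_H$ is non-decreasing and bounded, we have $|\det\tilde A|^{2/n}\ge t_H$ and
$\frac1n\sum_iU_\eta(Q_H(i/n))\to\int U_\eta\,dH$. Therefore \eqref{eq:finite} gives
\eqref{eq:sandwich} for $\eta>0$, and monotone convergence gives it for $\eta=0$. In particular
$\CL_0(\mu)\ge U_0(0)=-1$. The integral in \eqref{eq:sup} equals $\CL_\eta(\mu)-\CL_0(\mu)$, so
the inequality ``$\le$'' in \eqref{eq:sup} follows.

\subsection{Approaching the supremum}

Fix an integer $M\ge3$ and put $k=Mb$. Divide the indices into blocks of $k$ sites. Group $M$
consecutive blocks into a stretch, and $M$ consecutive stretches into a period. Let $A$ be the
weighted shift by $k$ with
\[
d_i^2=Q_H\big(i/(M^3b)\big),\qquad1\le i\le M^3b,
\]
repeated periodically. Then (a) holds. On the $l$th stretch of a period we have
$t_{l-1}\le d_i^2\le t_l$, where $t_0=0$ and $t_l=Q_H(l/M)$. Let $Z$ be the principal submatrix of
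$Y$ on the complete periods inside $[1,n-k]$. It has the same limit laws as $Y$. Let $\mu_M$ be one
of them.

Folding on every stretch changes a fraction at most $2/M$ of the rows. We apply the lower bound in
\eqref{eq:finite} to each fold and use Lemma \ref{lem:rank}. For fixed $\eta>0$ this gives
\begin{equation}\label{eq:M1}
\CL_\eta(\mu_M)\ge\frac1M\sum_{l=1}^MU_\eta(t_{l-1})-O(1/M)
\longrightarrow\int U_\eta\,dH\qquad(M\to\infty).
\end{equation}

Next put $\tau_l=t_l+1/M$, and let $\tau$ be the geometric mean of $\tau_1,\dots,\tau_M$. Let $h$
be constant on blocks, with $h_{i+k}-h_i=\log(\tau/\tau_l)$ for $i$ in the $l$th stretch of a
period. The increments over a period sum to zero, so the oscillation of $h$ is bounded in $n$. Define
\begin{equation}\label{eq:gauge}
\Gamma=\operatorname{diag}(e^{h_i/2}),\qquad Z'=\Gamma^{-1}Z\Gamma,\qquad
Z'_{ij}=e^{(h_j-h_i)/2}Z_{ij}.
\end{equation}
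The non-random part of $Z'$ has squared norm at most $\tau$. The noise is unchanged inside each
block, and its variances between adjacent blocks are multiplied by $O(M)$. So a limit law $\nu'$ of
$Z'$ is supported in an interval $[0,O(M)]$.

Now fold only the noise of $Z'$, on every block. This changes a fraction at most $2/M$ of the rows
and produces a doubly stochastic profile. The upper bound in \eqref{eq:finite}, together with
\eqref{eq:lip} and Lemma \ref{lem:rank}, gives
\[
\CL_{1/M}(\nu')\le U_0(\tau)+O(M^{-1}\log M).
\]
Since $\CL_0(\mu_M)>-\infty$, we have $Q_{\mu_M}(\alpha)>0$ for all $\alpha>0$. Letting
$\alpha\to0$ in Lemma \ref{lem:gauge} yields $\CL_0(\mu_M)\le\CL_{1/M}(\nu')$. By Fatou's lemma,
$\limsup_{M\to\infty}\tau\le t_H$. Hence $\limsup_M\CL_0(\mu_M)\le U_0(t_H)$. With \eqref{eq:M1}
this proves \eqref{eq:sup}. \qed

\section{Proof of Theorem \ref{thm:test}}\label{sec:test}

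\subsection{The regular cases}

If $H$ is a point mass or is carried by $[1,\infty)$, then $\int U_0\,dH=U_0(t_H)$. By
\eqref{eq:sup} and \eqref{eq:lip},
\[
\mu([0,\eta^2])\log2\le\int\log(1+\eta^2/\lambda)\,d\mu\le2\eta .
\]
This suffices, since $2/\log2<3$.

Now let $\kappa=0$ and fix $\eta>0$. We use the vectors $u,v,f,g$ of Lemma \ref{lem:equiv} and
$p,q$ of Lemma \ref{lem:pq}. Products and quotients of vectors are taken entrywise. As $S$ is
symmetric, $f=\eta+Sv$ and $g=\eta+Su$. From $0<v_j\le1/\eta$ we get $f_i\ge\eta$ and
$|f_{i+1}-f_i|\le1/(\eta c_n)$. Put $r=g/f$, so that $u-rv=(p-q)/f$. Summation by parts over a
window of $c_n$ sites and Lemma \ref{lem:pq} give
\[
\|S(u-rv)\|_\infty\le\frac{2k_n}{c_n}\big(\eta^{-1}+\eta^{-3}\big)=o(1).
\]
Consequently, uniformly in $i$,
\[
r_i\big(\eta+(Sv)_i\big)=g_i=\eta+(S(rv))_i+o(1).
\]
At a site where $r$ is largest we have $(S(rv))_i\le r_i(Sv)_i$. So $\max_ir_i\le1+o(1)$, and
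\[
\langle u,Su\rangle\le\sum_iu_ig_i=\sum_ir_ip_i\le(1+o(1))n .
\]
On the other hand, split the circle into $\lceil n/b\rceil$ arcs of at most $b$ sites. Keeping only
the pairs of sites in a common arc and using the Cauchy-Schwarz inequality, we find
\[
\langle u,Su\rangle\ge\frac{(\sum_iu_i)^2}{c_n\lceil n/b\rceil}=\frac{(\sum_iu_i)^2}{(2+o(1))n}.
\]
By Lemma \ref{lem:equiv}, every limit law satisfies $\int\frac{\eta}{\lambda+\eta^2}d\mu\le\sqrt2$.
Thus $\mu([0,\eta^2])\le2\sqrt2\,\eta$, and (i) is proved.

\subsection{Small singular values on one scale}

Assume that we are in case (ii). Put $k=\min(k_n,b)$, so that $k/b\to\kappa_0=\min(\kappa,1)>0$.
Let $t_-$ and $t_+$ be the smallest and the largest point of the support of $H$. Then
$t_-<\min(t_+,1)$. Put $s(\vartheta)=\sinh\vartheta/\vartheta\ge1$ and
\[
F(t,\vartheta)=U_{0,\sqrt{s(\vartheta)}}\big(te^{\kappa_0\vartheta}\big)
=\log s(\vartheta)+U_0\big(te^{\kappa_0\vartheta}/s(\vartheta)\big).
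\]
Since $s'(0)=0$, we have $\partial_\vartheta F(t,0)=\kappa_0\min(t,1)$. The derivative of
$F(t_-,\vartheta)+F(t_+,-\vartheta)$ at $\vartheta=0$ is therefore negative. So we can fix
$\vartheta\in(0,1)$, and then $\delta\in(0,t_+-t_-)$, such that
\[
a':=\tfrac12\big[F(t_-+\delta,\vartheta)+F(t_+,-\vartheta)\big]
<a:=\tfrac12\big[U_0(t_-)+U_0(t_+-\delta)\big].
\]
Let $\gamma=\frac13\min(1,a-a')$.

\begin{lem}\label{lem:scale}
There is $L_0$ such that the following holds for all integers $L\ge L_0$. Let $A$ be a weighted
shift by $k$. Let $\Lambda\subset[1,n-b]$ be an interval with $|\Lambda|\asymp n$, made of an even
number of stretches of $Lb$ sites. Assume that $d_i^2\in[t_-,t_-+\delta]$ on the odd stretches and
$d_i^2\in[t_+-\delta,t_+]$ on the even ones. Then every limit law $\nu$ of the principal submatrix
$Z$ of $Y$ on $\Lambda$ satisfies
\[
\nu\big([0,e^{-\gamma L/2}]\big)\ge\gamma/L .
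\]
\end{lem}

\begin{proof}
Put $\alpha=\gamma/L$ and $\beta=2/L$. We must show that $Q_\nu(\alpha)\le e^{-\gamma L/2}$, so we
may assume $Q_\nu(\alpha)>0$. By Lemma \ref{lem:equiv}, all limit laws in this proof are supported
in an interval $[0,K]$ with $K\ge1$ independent of $L$.

Let $\nu_0$ be a limit law of the direct sum of the folds on the stretches. The lower bound in
\eqref{eq:finite}, applied to each fold, gives $\CL_\eta(\nu_0)\ge a$ for all $\eta>0$, and hence
$\CL_0(\nu_0)\ge a$. Folding changes a fraction at most $\beta$ of the rows. By Lemma \ref{lem:rank},
\begin{equation}\label{eq:top}
\int_\beta^1\log Q_\nu(r)\,dr\ge\int_0^{1-\beta}\log Q_{\nu_0}(r)\,dr\ge a-\beta\log K .
\end{equation}

Let $h_{i+1}-h_i=\vartheta/b$ on the odd stretches and $h_{i+1}-h_i=-\vartheta/b$ on the even ones.
Define $\Gamma$ and $Z'$ by \eqref{eq:gauge}. Then $(\|\Gamma\|\|\Gamma^{-1}\|)^2\le e^L$, and no
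entry is multiplied by more than $\sqrt e$. Inside a stretch,
$Z'_{ij}=e^{\pm\vartheta(j-i)/2b}Y_{ij}$. Fold the matrix given by this formula on each stretch.
The variance profile of such a fold is circulant, with row and column sums
\[
\frac1{c_n}\sum_{|j|\le b}e^{\vartheta j/b}\longrightarrow s(\vartheta).
\]
Its non-random part has squared singular values $d_i^2e^{\pm\vartheta k/b}$. By the upper bound in
\eqref{eq:finite} and by \eqref{eq:lip}, a limit law $\nu_0'$ of the direct sum of these folds
satisfies $\CL_\eta(\nu_0')\le a'+2\eta$. This direct sum differs from $Z'$ in a fraction at most
$\beta$ of the rows. Lemmas \ref{lem:rank} and \ref{lem:gauge}, with $\eta=1/L$, now give
\begin{equation}\label{eq:more}
\int_\alpha^1\log Q_\nu(r)\,dr\le a'+\frac2L+\beta\log(1+KL^2)+\alpha(L+2\log L).
\end{equation}
Subtract \eqref{eq:top} from \eqref{eq:more}. For large $L$ we obtain
\[
(\beta-\alpha)\log Q_\nu(\alpha)\le\int_\alpha^\beta\log Q_\nu(r)\,dr
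\le a'-a+\gamma+O(L^{-1}\log L)\le-\gamma .
\]
Since $0<\beta-\alpha\le2/L$, it follows that $\log Q_\nu(\alpha)\le-\gamma L/2$.
\end{proof}

\subsection{The integral test}

Every limit law has compact support and $\CL_0(\mu)\ge-1$. Therefore
\[
\int_0^1\mu([0,\e])\,\frac{d\e}\e=\int_{[0,1]}|\log\lambda|\,d\mu<\infty,
\]
and the integral condition is necessary.

Conversely, let $\phi$ satisfy it. Replacing $\phi(\e)$ by $\max(\phi(\e),\e)$, we may assume
$\phi>0$. Define
\[
L_j=2^j,\qquad\e_j=e^{-\gamma L_j/2},\qquad w_j=\gamma^{-1}L_j\,\phi(\e_{j-1}).
\]
By monotonicity, $\int_{\e_{j-1}}^{\e_{j-2}}\phi(\e)\,d\e/\e\ge\gamma^2w_j/8$. Hence
$\sum_jw_j<\infty$. Let $H_-$ and $H_+$ be $H$ conditioned on $[t_-,t_-+\delta]$ and on
$[t_+-\delta,t_+]$. Choose $j_0$ so large that $L_{j_0}\ge L_0$, that $w=\sum_{j\ge j_0}w_j<1$, and
that
\[
H=\tfrac w2H_-+\tfrac w2H_++(1-w)H_0
\]
for a probability measure $H_0$.

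Place consecutive intervals $\Lambda_j$, $j\ge j_0$, in $[1,wn]$, where $\Lambda_j$ consists of
$2\lfloor w_jn/(2L_jb)\rfloor$ stretches of $L_jb$ sites. Then $|\Lambda_j|/n\to w_j$, and
$\sum_j|\Lambda_j|/n\to w$ by dominated convergence. On the union of all odd stretches let the
$d_i^2$ run through equally spaced quantiles of $H_-$. Use $H_+$ in the same way on the even
stretches, and $H_0$ on the remaining sites. The resulting weighted shift by $k$ satisfies (a) and (e).

Let $\mu$ be any limit law, and fix $j\ge j_0$. Up to a perturbation of rank $O(b)=o(n)$, the matrix
$Y$ is the direct sum of its principal submatrices on $\Lambda_j$ and on the complement. So
$\mu\ge w_j\nu$, where $\nu$ is as in Lemma \ref{lem:scale} with $L=L_j$. For
$\e_j\le\e\le\e_{j-1}$ we conclude that
\[
\mu([0,\e])\ge w_j\gamma/L_j=\phi(\e_{j-1})\ge\phi(\e).
\]
This proves (ii). \qed

\section{Proof of Theorem \ref{thm:third}}\label{sec:third}

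Write $k=k_n$. As in the Frobenius-K\"onig theorem, both bounds come from a set of rows $I$ and a
set of columns $J$ which are not joined by any entry of the noise.

\subsection{The lower bound}

We may assume $\kappa>0$. Let $r=\lfloor n/(4k+2b)\rfloor$. Place $2r$ arcs of $2k$ sites on the
circle, with gaps of at least $b$ sites, and assign them alternately to $I$ and to $J$. Then
\[
|I|/n=|J|/n\longrightarrow\omega:=\frac\kappa{2\kappa+1}.
\]
Cut the circle at the midpoints of these arcs. Each piece has $k$ sites of $I$ at one end and $k$
sites of $J$ at the other. A translation by $\pm k$ therefore maps its sites outside $J$ onto its
sites outside $I$. Let $\Pi$ be the partial permutation matrix of the resulting bijection
$J^c\to I^c$, and take $A=\rho\Pi$ with $\rho>0$. This matrix has bandwidth $k$, and (a) holds with
$H=\omega\delta_0+(1-\omega)\delta_{\rho^2}$.

Let $\xi$ be a vector supported on $J$. Then $\Pi\xi=0$. Also $W\xi$ vanishes on $I$, so
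$\Pi\Pi^*W\xi=W\xi$. The vector $\xi'=\xi-\rho^{-1}\Pi^*W\xi$ agrees with $\xi$ on $J$, and hence
\[
\|\xi'\|\ge\|\xi\|,\qquad Y\xi'=-\rho^{-1}W\Pi^*W\xi .
\]
By Lemma \ref{lem:equiv}, almost surely only $o(n)$ singular values of $W$ exceed $3$. So
$\|Y\xi'\|\le9\rho^{-1}\|\xi'\|$ on a subspace of dimension $|J|-o(n)$. Every limit law thus
satisfies $\mu([0,81/\rho^2])\ge\omega$, and $\rho$ is arbitrary.

\subsection{The upper bound}

Let $A$ be any periodic band matrix of bandwidth $k$. Fix an integer $K\ge2$ and put
$\eta=K^{-2K}$. Take $u,v,p,q$ from Lemmas \ref{lem:equiv} and \ref{lem:pq}, and let
$\pi_{ij}=u_iS_{ij}v_j$. Then
\[
p_i=\eta u_i+\sum_j\pi_{ij}\le1,\qquad q_j=\eta v_j+\sum_i\pi_{ij}\le1 .
\]
We want to bound $T=\eta\sum_iu_i$. For sets of sites $I,J$ define
\[
D(I,J)=\sum_{i\in I}p_i-\sum_{j\notin J}q_j=\sum_{j\in J}q_j-\sum_{i\notin I}p_i .
\]
Adding a site to $I$ or to $J$ increases $D$ by an amount between $0$ and $1$.

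The intervals $(\ell/K,\ell K]$ with $\ell=K^2,K^4,\dots,K^{2K}$ are disjoint. Choose $\ell$ so
that its interval contains $u_i$ for at most $n/K$ sites $i$. Let
\[
I=\{i:u_i>\ell K\},\qquad I^+=\{i:u_i>\ell/K\},\qquad J=\{j:v_j>1/\ell\}.
\]
For $i\notin I^+$ and $j\notin J$, each of $\eta u_i$, $\eta v_j$ and $u_iv_j$ is at most $1/K$. Hence
\[
\sum_{i\in I^+}p_i\ge T-\frac nK+\sum_{i\in I^+,\,j\notin J}\pi_{ij},\qquad
\sum_{j\notin J}q_j\le\frac{2n}K+\sum_{i\in I^+,\,j\notin J}\pi_{ij}.
\]
As $|I^+\setminus I|\le n/K$, we get $D(I,J)\ge T-4n/K$.

Next we separate $I$ from $J$. For $i\in I$, the inequality $u_i(Sv)_i\le1$ shows that the window
$[i-b,i+b]$ contains at most $c_n/K$ sites of $J$. A minimal subfamily of these windows with the
same union covers each site at most twice, so it has at most $2n/c_n$ members. Delete the sites of
this union from $J$. We lose at most $2n/K$ sites, and afterwards
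\[
\operatorname{dist}(I,J)>b,\qquad D(I,J)\ge T-6n/K .
\]

We claim that $D(I,J)\le nk/(2k+b)$ for any sets at distance more than $b$. If $I$ or $J$ is empty,
then $D\le0$. Otherwise, whenever two cyclically consecutive points of $I\cup J$ belong to the same
set, add the sites between them to that set. This does not decrease $D$. Now $I$ and $J$ consist of
the same number $r$ of arcs, which alternate and are separated by gaps of at least $b$ sites. By
Lemma \ref{lem:pq},
\[
D\le|I|,\qquad D\le|J|,\qquad D\le\sum_{i\in I}(p_i-q_i)\le2kr .
\]
Thus $kn\ge k(|I|+|J|+2rb)\ge(2k+b)D$, as claimed.

We have shown that $T/n\le k/(2k+b)+6/K$. By Lemma \ref{lem:equiv}, every limit law satisfies
\[
\mu([0,\e])\le\Big(1+\frac\e{\eta^2}\Big)\int\frac{\eta^2\,d\mu}{\lambda+\eta^2}
\le\big(1+\e K^{4K}\big)\Big(\frac\kappa{2\kappa+1}+\frac6K\Big).
\]
The right side does not depend on $H$ or $R$. Let $\e\to0$ and then $K\to\infty$. \qed

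\section{Non-periodic band matrices}\label{sec:nonper}

Deleting the corner entries of $X$ and of a band matrix $R$ changes $o(n)$ rows. By Lemma
\ref{lem:rank} this affects neither $H$ nor the limit laws. All three theorems therefore hold for
non-periodic band matrices too.

\section{Two determinant inequalities}\label{sec:two}

In this section $A$ is any $N\times N$ matrix, $S$ is doubly stochastic and $\eta>0$. We use the
notation of Lemma \ref{lem:equiv}, which gives
\begin{equation}\label{eq:energy}
N\CL_\eta(\nu_{A,S})=\log P(f,g)-\langle u,Sv\rangle .
\end{equation}
The function $\log P$ is concave in $f$ and convex in $(\log f,\log g)$, and each of these
properties yields one inequality. This interplay is borrowed from the capacity method for
permanents \cite{Gurvits,AO}.

\begin{prop}\label{prop:lower}
$\CL_\eta(\nu_{A,S})\ge U_{\eta,1}\big(|\det A|^{2/N}\big)$.
\end{prop}

\begin{proof}
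Fix $\theta\ge0$. Put $w=S^Tu$, $v'_j=\theta^2/w_j$ and $f'=\eta+Sv'$. Then
$\langle u,Sv'\rangle=N\theta^2$. The function $\log P(\cdot,g)$ is concave and has gradient $u$ at
$f$. By \eqref{eq:energy},
\[
\log P(f',g)\le\log P(f,g)+\langle u,Sv'-Sv\rangle=N\CL_\eta(\nu_{A,S})+N\theta^2 .
\]
Since $S$ is doubly stochastic, Jensen's inequality gives $\prod_if_i'\ge\prod_j(\eta+v_j')$. Also
$(\eta+v'_j)g_j=(\eta+v_j')(\eta+w_j)\ge(\eta+\theta)^2$. Minkowski's determinant inequality,
applied to $f'+Ag^{-1}A^*$, now shows that
\[
P(f',g)^{1/N}\ge\Big(\prod_if'_ig_i\Big)^{1/N}+|\det A|^{2/N}\ge(\eta+\theta)^2+|\det A|^{2/N}.
\]
Combine the two displays and maximize over $\theta$.
\end{proof}

\begin{prop}\label{prop:upper}
$\CL_\eta(\nu_{A,S})\le\frac1N\sum_{i=1}^NU_{\eta,1}\big(\lambda_i(AA^*)\big)$.
\end{prop}

\begin{proof}
Let $p=fu$, $q=gv$ and $V(u',v')=\langle u',Sv'\rangle+\eta\sum_i(u_i'+v_i')$. The polynomials $P$
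and $V$ have non-negative coefficients. Therefore
\[
(f',g')\longmapsto\log P(f',g')+V(p/f',q/g')-\sum_i(p_i+q_i)
\]
is convex in $(\log f',\log g')$. By \eqref{eq:dyson} its gradient vanishes at $(f,g)$. So its
minimum is its value there, which is $N\CL_\eta(\nu_{A,S})$ by \eqref{eq:energy}.

Choose positive vectors $u',v'$ with $u'(\eta+u')=p$ and $v'(\eta+v')=q$. Evaluate the function at
$f'=\eta+u'$, $g'=\eta+v'$. Since $\|S\|\le1$, we obtain
\[
N\CL_\eta(\nu_{A,S})\le\log P(f',g')-\tfrac12\|u'\|^2-\tfrac12\|v'\|^2\le\sup_{D>0}\Psi(D).
\]
Here $D$ ranges over all positive definite $2N\times2N$ matrices, and
\[
\Psi(D)=\log|\det(D+B)|-\tfrac12\tr(D-\eta)^2,\qquad
B=\begin{pmatrix}0&A\\-A^*&0\end{pmatrix}=-B^*.
\]
It remains to bound $\Psi$. This step is close to the determinant inequalities of Ando and Bhatia
\cite{AB}; we argue directly.

For $0<\delta<1$, the function $\Psi(D)+\delta\log\det D$ tends to $-\infty$ at infinity and at the
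boundary of the cone. So it has a maximizer $D>0$. With $C=D-\eta-\delta D^{-1}$, the critical
point equation is
\[
C=\tfrac12\big[(D+B)^{-1}+(D-B)^{-1}\big]=(D+B)^{-1}D(D-B)^{-1}=(D-B)^{-1}D(D+B)^{-1}.
\]
In particular $C>0$, and so $D>\eta$. Moreover $(D+B)C(D-B)=(D-B)C(D+B)$, which says that $B$
commutes with $CD=D^2-\eta D-\delta$. The map $d\mapsto d^2-\eta d$ is injective on
$(\eta,\infty)$. Hence $B$ commutes with $D$.

In a common orthonormal eigenbasis, let $d_l$ and $\mathrm i\beta_l$ be the eigenvalues of $D$ and
$B$. The $\beta_l^2$ are the eigenvalues of $AA^*$, each taken twice. The critical point equation
gives $d_l-\eta-\delta/d_l\le1/d_l$, so $d_l\le\eta+2$. The maximum is therefore at most
\[
\frac12\sum_{l=1}^{2N}\big[\log(\beta_l^2+d_l^2)-(d_l-\eta)^2\big]+2N\delta\log(\eta+2)
\le\sum_{i=1}^NU_{\eta,1}\big(\lambda_i(AA^*)\big)+2N\delta\log(\eta+2).
\]
This bounds $\Psi(D')+\delta\log\det D'$ for every fixed $D'>0$. Let $\delta\to0$.
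\end{proof}

\section{Appendix}\label{sec:app}

We identify a positive vector with the corresponding diagonal matrix. For an $N\times N$ matrix $A$
and positive vectors $f,g$, put
\begin{equation}\label{eq:P}
P(f,g)=\det\begin{pmatrix}f&A\\-A^*&g\end{pmatrix}=\det g\,\det(f+Ag^{-1}A^*)
=\sum_{|\mathcal I|=|\mathcal J|}|\det A_{\mathcal I,\mathcal J}|^2
\prod_{i\notin\mathcal I}f_i\prod_{j\notin\mathcal J}g_j .
\end{equation}
The last equality is the Cauchy-Binet formula.

Let $S$ have non-negative entries, with row and column sums at most $s$. Let $\mathsf c_{ij}$ be
free standard circular elements, and let $\mathcal Z=(A_{ij}+\sqrt{S_{ij}}\,\mathsf c_{ij})$. We
denote by $\nu_{A,S}$ the spectral distribution of $\mathcal Z\mathcal Z^*$. The next lemma is a
version of the deterministic equivalent of Girko and of Hachem, Loubaton and Najim \cite{HLN}. We
derive the form we need from the work of Bandeira, Boedihardjo and van Handel \cite{BBvH}.

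\begin{lem}\label{lem:equiv}
(i) The measure $\nu_{A,S}$ is supported in $[0,(\|A\|+2\sqrt s)^2]$. For $\eta>0$ there are
vectors $u,v$ with entries in $(0,1/\eta]$ such that
\begin{equation}\label{eq:dyson}
f=\eta+Sv,\quad g=\eta+S^Tu,\quad u=\nabla_f\log P(f,g),\quad v=\nabla_g\log P(f,g),
\end{equation}
\[
\frac1N\sum_iu_i=\frac1N\sum_jv_j=\int\frac{\eta}{\lambda+\eta^2}\,d\nu_{A,S},
\]
and such that \eqref{eq:energy} holds.

(ii) Let $Z=A+(\sqrt{S_{ij}}\,x_{ij})$, with $x_{ij}$ as in (c). Suppose that $N\asymp n$, that $s$
is bounded and that $\max S_{ij}\to0$. Then for every $\eta>0$, with no assumption on $A$,
\[
\int\frac{d\mu_{ZZ^*}}{\lambda+\eta^2}-\int\frac{d\nu_{A,S}}{\lambda+\eta^2}\longrightarrow0
\]
almost surely and in mean. Hence $\E\mu_{ZZ^*}$ and $\nu_{A,S}$ have the same weak limits along any
subsequence, and $\mu_{ZZ^*}$ converges to these limits almost surely.
\end{lem}

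\begin{proof}
(i) The bound $\|\mathcal Z\|\le\|A\|+2\sqrt s$ is \cite[Lemma 2.5]{BBvH}. Let $G_{\rm free}$ be
the $2N\times2N$ matrix obtained by taking the trace of each entry of
$\big(\mathrm i\eta-\left(\begin{smallmatrix}0&\mathcal Z\\\mathcal Z^*&0\end{smallmatrix}\right)\big)^{-1}$.
Its diagonal is $(-\mathrm iu,-\mathrm iv)$, where $u$ and $v$ are obtained in the same way from
the diagonals of $\eta(\mathcal Z\mathcal Z^*+\eta^2)^{-1}$ and
$\eta(\mathcal Z^*\mathcal Z+\eta^2)^{-1}$. These vectors are smooth in $\eta$ and have the stated
bounds and averages. The Dyson equation for operator-valued semicircular elements \cite{HRS} reads
\[
G_{\rm free}^{-1}=\begin{pmatrix}\mathrm i(\eta+Sv)&-A\\-A^*&\mathrm i(\eta+S^Tu)\end{pmatrix}.
\]
So $u$ and $v$ are the diagonals of $(f+Ag^{-1}A^*)^{-1}$ and $(g+A^*f^{-1}A)^{-1}$, which is
\eqref{eq:dyson}. By \eqref{eq:dyson}, both sides of \eqref{eq:energy} have derivative
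$\sum_i(u_i+v_i)$ in $\eta$. Both equal $2N\log\eta+o(1)$ as $\eta\to\infty$. Hence they agree.

(ii) Let $G=\big(\mathrm i\eta-\left(\begin{smallmatrix}0&Z\\Z^*&0\end{smallmatrix}\right)\big)^{-1}$
and $\Phi=N^{-1}\tr G=-2\mathrm i\eta\int(\lambda+\eta^2)^{-1}d\mu_{ZZ^*}$. For standard complex
Gaussian entries, \cite[Theorem 2.8]{BBvH} gives
\[
\|\E G-G_{\rm free}\|\le2s\,\eta^{-5}\max S_{ij},
\]
whatever $A$ is. For general entries, first truncate, center and rescale them. If this changes each
entry by $\delta$ in $L^2$, the resolvent identity shows that $\E\Phi$ changes by $O(\delta)$. So
we may assume that the entries are bounded.

Replace $x_{ij}$ by $\sqrt t\,x_{ij}+\sqrt{1-t}\,x'_{ij}$, where the $x'_{ij}$ are independent
standard complex Gaussians. Write $\partial_{ij}=\partial/\partial Z_{ij}$. The third derivatives
of $\Phi$ in one entry are $O(1/N)$. In the Taylor expansion the terms
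$\partial_{ij}\bar\partial_{ij}\Phi$ cancel, and we are left with
\[
\frac d{dt}\E\Phi=\frac12\sum_{i,j}S_{ij}\Big(\E x_{11}^2\;\E\partial_{ij}^2\Phi
+\E\bar x_{11}^2\;\E\bar\partial_{ij}^2\Phi\Big)+O\Big(\frac1N\sum_{i,j}S_{ij}^{3/2}\Big).
\]
Here $\partial_{ij}^2\Phi=\frac2NG_{N+j,i}(G^2)_{N+j,i}$. By the Cauchy-Schwarz inequality
$\sum_{i,j}|\partial^2_{ij}\Phi|=O(1)$, and the same holds for $\bar\partial_{ij}^2\Phi$. So the
derivative is $O(\max S_{ij}^{1/2})$, which tends to zero. Finally, changing one column of $Z$
changes $\Phi$ by $O(1/N)$. Azuma's inequality and the Borel-Cantelli lemma give
$\Phi-\E\Phi\to0$ almost surely.
\end{proof}

\begin{lem}\label{lem:pq}
In Lemma \ref{lem:equiv}, put $p_i=f_iu_i$ and $q_j=g_jv_j$. Then $0<p_i,q_j\le1$ and
$\sum_ip_i=\sum_jq_j$. If $A$ is a periodic band matrix of bandwidth $k$, then for every arc $\Lambda$,
\[
\Big|\sum_{i\in\Lambda}(p_i-q_i)\Big|\le2k .
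\]
\end{lem}

\begin{proof}
Choose a random pair $(\mathcal I,\mathcal J)$ with probability proportional to its term in
\eqref{eq:P}. By \eqref{eq:dyson}, $p_i=\mathbb P(i\notin\mathcal I)$ and
$q_j=\mathbb P(j\notin\mathcal J)$. This gives the first two claims. If
$\det A_{\mathcal I,\mathcal J}\ne0$, there is a bijection from $\mathcal I$ to $\mathcal J$ which
moves each site by at most $k$. Hence $|\mathcal I\cap\Lambda|$ and $|\mathcal J\cap\Lambda|$
differ by at most $2k$. Take expectations.
\end{proof}

\begin{lem}[\cite{BS}, Theorem A.44]\label{lem:rank}
If $Z$ and $Z_0$ are $N\times N$ and $\rank(Z-Z_0)\le\beta N$, then the distribution functions of
$\mu_{ZZ^*}$ and $\mu_{Z_0Z_0^*}$ differ by at most $\beta$. In particular, if these measures
converge to $\nu$ and $\nu_0$, both supported in $[0,K]$, then for $\beta<r\le1$ and $\eta>0$,
\[
Q_\nu(r)\ge Q_{\nu_0}(r-\beta),\qquad|\CL_\eta(\nu)-\CL_\eta(\nu_0)|\le\beta\log(1+K/\eta^2).
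\]
\end{lem}

\begin{lem}\label{lem:gauge}
Let $Z'=\Gamma^{-1}Z\Gamma$ be $N\times N$, with $(\|\Gamma\|\|\Gamma^{-1}\|)^2\le e^L$. Suppose
that $\mu_{ZZ^*}$ and $\mu_{Z'Z'^*}$ converge to compactly supported measures $\nu$ and $\nu'$, and
that $N^{-1}\tr Z'Z'^*$ is bounded. If $0<\alpha<1$ and $Q_\nu(\alpha)>0$, then for every $\eta>0$,
\[
\int_\alpha^1\log Q_\nu(r)\,dr\le\CL_\eta(\nu')+\alpha(L-2\log\eta).
\]
\end{lem}

\begin{proof}
Let $j=\lceil\alpha N\rceil$. The norm of the exterior power $\wedge^{N-j}Z$ is the product of the
$N-j$ largest singular values of $Z$. Moreover,
\[
\|\wedge^{N-j}\Gamma\|\le|\det\Gamma|\,\|\Gamma^{-1}\|^j,\qquad
\|\wedge^{N-j}\Gamma^{-1}\|\le|\det\Gamma|^{-1}\|\Gamma\|^j .
\]
List eigenvalues in increasing order. From $Z=\Gamma Z'\Gamma^{-1}$ we obtain
\[
\sum_{i>j}\log\lambda_i(ZZ^*)\le jL+\sum_{i>j}\log\lambda_i(Z'Z'^*)
\le j(L-2\log\eta)+\sum_{i=1}^N\log\big(\lambda_i(Z'Z'^*)+\eta^2\big).
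\]
Divide by $N$. The right side converges, because the bound on the trace gives uniform
integrability. Since $Q_\nu(\alpha)>0$, the terms on the left are uniformly bounded below for large
$N$, and Fatou's lemma completes the proof.
\end{proof}

\end{document}
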